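# Analyzing the Resolution of L1 Cross Validation in Compressed Sensing: A Two-Thirds Law for the L1-Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive measurements with mixed Gaussian and impulse noise are often decoded by the Lasso with an $\ell_1$ data fidelity term. Its regularization parameter can be chosen by minimizing an $\ell_1$ cross validation (CV) error. The reliability of this choice depends on how far apart the competing reconstructions are, which previous analysis leaves undetermined. Here we show that, in the high-dimensional limit, reconstructions whose parameters differ by a small amount $\Delta$ lie at normalized distance $\kappa\Delta^{2/3}(1+o(1))$, with an explicit $\kappa>0$. The limiting regularization path thus has Hausdorff dimension $3/2$, although the recovery error varies smoothly along it. With $m_{cv}$ held-out measurements, the selected parameter fluctuates on the scale $m_{cv}^{-3/8}$ and its excess recovery error has order $m_{cv}^{-3/4}$. We obtain both limit laws in terms of fractional Brownian motion. We also show that the average of two neighbouring reconstructions beats the oracle choice of the parameter.

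**Key:** Compressed sensing, Cross validation, Impulse noise, $\ell_1$ error, Regularization path

## I. Introduction

In compressed sensing, a sparse signal $\boldsymbol x\in\mathbb R^N$ is recovered from $m$ measurements $\boldsymbol y=\boldsymbol{\Phi x}+\boldsymbol\eta$. When $\boldsymbol\eta$ contains impulses, a standard estimator is the $\ell_1$-Lasso, also called the LAD-Lasso:

$$\hat{\boldsymbol x}_\lambda\in\operatorname*{argmin}_{\boldsymbol x'}\ \|\boldsymbol y-\boldsymbol{\Phi x}'\|_1+\lambda\|\boldsymbol x'\|_1. \tag{1}$$

Choosing regularization parameters from held-out compressive measurements was proposed in [2], and analysed for the $\ell_2$ CV error in [3], [4]. Gurjarpadhye, Bhatnagar and Rajwade [1] tune (1) with the $\ell_1$ CV error

$$\epsilon_{cv}(\lambda)=\|\boldsymbol y_{cv}-\boldsymbol\Phi_{cv}\hat{\boldsymbol x}_\lambda\|_1 .$$

They approximate the probability that it ranks two given reconstructions correctly. Their formula contains the inner product of the two error vectors as a free quantity. What is this inner product for neighbouring solutions of (1), and how finely can CV therefore resolve $\lambda$?

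The limiting error of (1) at a single $\lambda$ is known [5]–[7]. The closest work on pairs of estimators is by Koriyama, Patil, Du, Tan and Bellec [8], who derive fixed-point equations for the inner product. Their limit theorem requires a differentiable loss, as does the tuning guarantee in [9]. A recent preprint [10] on the variance of CV and on "critical learners" treats unpenalized least absolute deviations. Marginal stability of piecewise linear objectives is also familiar in statistical physics [11]. Our argument rests on a criticality of this kind, and we claim no priority for that idea.

In this paper, we determine the exact local modulus of continuity of the path (1) and deduce the limit law of the parameter selected by CV. The usual parametric orders are $m_{cv}^{-1/2}$ for the parameter and $m_{cv}^{-1}$ for the excess error. Here they become $m_{cv}^{-3/8}$ and $m_{cv}^{-3/4}$. To our knowledge, the modulus, the rates and the limit laws are new. None of them requires the impulses to be rare or large.

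## II. Problem Formulation and Motivation

We use $m$ measurements for reconstruction and $m_{cv}$ further ones for CV, with $m/N\to\delta\in(0,\infty)$. The following are mutually independent:

- The entries of $\boldsymbol\Phi$ and $\boldsymbol\Phi_{cv}$, which are iid $\mathcal N(0,1/N)$.
- The entries of $\boldsymbol x$, which are iid copies of $X$, with $P(X\ne0)>0$.
- The noise entries, which are iid copies of $W=\sigma Z_0+S$. Here $\sigma>0$, $Z_0$ is standard Gaussian, and $S$ is an independent impulse.

We assume that $X$ and $S$ have finite moments of all orders, which includes the impulse model of [1]. Our normalization differs from that of [1] in keeping the signal and noise power per measurement fixed as $N$ grows.

Let $\operatorname{soft}(y;\theta)=\operatorname{sign}(y)(|y|-\theta)_+$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. Let $H,Z$ be standard Gaussians, with $X,W,H,Z$ independent. For positive $r,s,\beta,\mu$, put $\tau=\beta/\mu$, $\theta=\lambda/\mu$ and

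$$\begin{aligned}
Y&=X+\tau H,& f(X,H)&=\operatorname{soft}(Y;\theta)-X,& J&=\{|Y|>\theta\},\\
T&=W-rZ,& g(W,Z)&=\operatorname{clip}(T/s),& I&=\{|T|<s\}.
\end{aligned}$$

The scalar system of [5] for the estimator (1) is

$$r^2=Ef^2,\qquad \beta^2=\delta Eg^2,\qquad s\mu=P(J)=\delta P(I)=:p. \tag{2}$$

It has a unique positive solution for every $\lambda>0$. This is the result of [7] for its system (1.11), whose perfect recovery threshold is infinite here because $W$ has no atoms. From now on, all these quantities are evaluated at that solution. We write

$$R(\lambda)=r^2,\qquad F_\lambda=f/r,\qquad G_\lambda=\sqrt\delta\,g/\beta,$$

so that $EF_\lambda^2=EG_\lambda^2=1$. The function $R$ is the limiting mean squared recovery error.

The identity $P(J)=\delta P(I)$ motivates what follows. It reflects the fact that a nondegenerate vertex of the linear program (1) has as many nonzero entries as zero residuals. It gives

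$$E(\partial_HF_\lambda)^2=\frac{\tau^2p}{r^2}=:k,\qquad E(\partial_ZG_\lambda)^2=\frac1k. \tag{3}$$

These are the factors by which a small squared perturbation is multiplied on the signal side and on the measurement side. Their product is exactly one at every $\lambda$, whereas a squared loss would give $p/\delta<1$. A perturbation is therefore damped only at the next order, by coordinates that cross a threshold. We will see that this damping is cubic, while a change in $\lambda$ injects a term of order $\Delta^2$.

## III. Theoretical Results

Lemma 1 identifies the limiting inner product of two error vectors, and Theorem 1 derives the two-thirds law from it. Lemma 2 shows that the best parameter is unique and nondegenerate for sparse signals. Theorem 2 then describes the behaviour of CV, and Corollary 1 treats averaging.

Subscripts $1,2$ refer to two parameters $\lambda_1,\lambda_2$. For $c\in[-1,1]$, let $(H_1,H_2)$ and $(Z_1,Z_2)$ be standard Gaussian pairs with correlation $c$, independent of $X$ and $W$. Define

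$$\mathcal A(c)=E[F_{\lambda_1}(X,H_1)F_{\lambda_2}(X,H_2)],\qquad \mathcal B(c)=E[G_{\lambda_1}(W,Z_1)G_{\lambda_2}(W,Z_2)].$$

**Lemma 1:** The solution of (2) is a $C^\infty$ function of $\lambda$. The equations

$$c_Z=\mathcal A(c_H),\qquad c_H=\mathcal B(c_Z) \tag{4}$$

have a unique solution in $[-1,1]^2$. It is continuous in $(\lambda_1,\lambda_2)$ and equals $(1,1)$ when $\lambda_1=\lambda_2$. For any choice of minimizers in (1),

$$N^{-1}\langle\hat{\boldsymbol x}_{\lambda_1}-\boldsymbol x,\ \hat{\boldsymbol x}_{\lambda_2}-\boldsymbol x\rangle\to r_1r_2c_Z\quad\text{in probability.}\ \blacksquare$$

Equations (4) are System 1b of [8]. We include a proof because the absolute loss is outside the assumptions made there. By the lemma, $\|\hat{\boldsymbol x}_{\lambda_1}-\hat{\boldsymbol x}_{\lambda_2}\|_2/\sqrt N$ converges in probability to

$$D(\lambda_1,\lambda_2):=(r_1^2+r_2^2-2r_1r_2c_Z)^{1/2}.$$

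**Theorem 1:** For every $\lambda>0$, as distinct $\lambda_1,\lambda_2$ tend to $\lambda$,

$$\frac{D(\lambda_1,\lambda_2)}{|\lambda_1-\lambda_2|^{2/3}}\to\kappa(\lambda)\in(0,\infty),$$

where

$$\kappa^3=3\sqrt{\frac\pi2}\ \frac{r^2E(\partial_\lambda F_\lambda)^2+\tau^2p\,E(\partial_\lambda G_\lambda)^2}{p^{-3/2}\,\omega_Y+\delta p^{-1}\,\omega_T}.$$

Here $\omega_Y$ is the density of $|Y|$ at $\theta$, and $\omega_T$ is the density of $|T|$ at $s$. $\blacksquare$

Thus $D$ is locally comparable to $|\lambda_1-\lambda_2|^{2/3}$. Every arc of the limiting path has infinite length and Hausdorff dimension $3/2$. The smooth error curve $R$ gives no sign of this roughness.

The next lemma concerns sparse signals with Gaussian nonzero entries, as in the experiments of [1].

**Lemma 2:** Let $X$ be $\mathcal N(0,\sigma_x^2)$ with probability $\rho$ and zero otherwise. Given $\delta$, $\sigma_x>0$ and the law of $W$, there is $\rho_0>0$ with the following property. For $0<\rho<\rho_0$, the function $R$ has a unique minimizer $\lambda_*$ on $(0,\infty)$, and $R''(\lambda_*)>0$. $\blacksquare$

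In statements about CV, we let $N\to\infty$ first and $m_{cv}\to\infty$ second. Thus $U\Rightarrow U_0$ means that $\lim_{m_{cv}}\limsup_N|E\psi(U)-E\psi(U_0)|=0$ for every bounded Lipschitz $\psi$. This models a held-out set that is small compared with the signal length.

Let $q(\lambda)$ be the density of $T$ at zero. Let $\mathbb B$ be two-sided fractional Brownian motion with Hurst index $2/3$. This is the continuous centred Gaussian process with $\mathbb B(0)=0$ and $E(\mathbb B(t)-\mathbb B(t'))^2=|t-t'|^{4/3}$.

**Theorem 2:** (a) For all $\lambda,t>0$,

$$P\Big(\epsilon_{cv}\big(\lambda+t\,m_{cv}^{-3/2}\big)>\epsilon_{cv}(\lambda)\Big)\to P\Big(Z\le\frac{q(\lambda)R'(\lambda)}{\kappa(\lambda)}\,t^{1/3}\Big).$$

(b) Fix a compact interval in $(0,\infty)$ on which $R$ has a unique minimizer $\lambda_*$. Suppose that $\lambda_*$ is interior and $R''(\lambda_*)>0$. Let $\Lambda$ be a finite grid of this interval, independent of $N$, with mesh $o(m_{cv}^{-3/8})$. Let $\hat\lambda$ minimize $\epsilon_{cv}$ over $\Lambda$, and put

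$$\alpha=\left(\frac{2\kappa(\lambda_*)}{q(\lambda_*)R''(\lambda_*)}\right)^{3/4}m_{cv}^{-3/8},\qquad \zeta=\operatorname*{argmin}_{t\in\mathbb R}\{t^2+\mathbb B(t)\}.$$

Then $\zeta$ is almost surely unique and nonzero, and

$$\frac{\hat\lambda-\lambda_*}{\alpha}\Rightarrow\zeta,\qquad \frac{\|\hat{\boldsymbol x}_{\hat\lambda}-\boldsymbol x\|_2^2-\min_{\lambda\in\Lambda}\|\hat{\boldsymbol x}_\lambda-\boldsymbol x\|_2^2}{N\alpha^2}\Rightarrow\frac{R''(\lambda_*)}2\,\zeta^2.\ \blacksquare$$

Part (a) evaluates the ordering probability of [1] along the path. Where $R'\neq0$, the $\ell_1$ CV error needs order $\Delta^{-2/3}$ measurements to rank two parameters at spacing $\Delta$. Part (b) gives the exact order of the loss from using CV in place of the oracle. Lemma 2 verifies its hypothesis for sufficiently sparse signals under every noise law we allow.

The roughness can also be exploited.

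**Corollary 1:** Let $\bar{\boldsymbol x}_{\lambda,\varepsilon}=(\hat{\boldsymbol x}_{\lambda-\varepsilon}+\hat{\boldsymbol x}_{\lambda+\varepsilon})/2$. For every $\lambda>0$, the limit in probability of $\|\bar{\boldsymbol x}_{\lambda,\varepsilon}-\boldsymbol x\|_2^2/N$ equals

$$R(\lambda)-\big(2^{-2/3}\kappa(\lambda)^2+o(1)\big)\,\varepsilon^{4/3}\qquad(\varepsilon\downarrow0).$$

In the setting of Theorem 2(b), fix any sufficiently small $\varepsilon>0$. With probability tending to one, $\bar{\boldsymbol x}_{\hat\lambda,\varepsilon}$ has smaller recovery error than every $\hat{\boldsymbol x}_\lambda$ with $\lambda\in\Lambda$. $\blacksquare$

## IV. Proofs

We first record two published tools. Scalar functions act on vectors entrywise, and $\varphi$ is the standard Gaussian density.

**Remark 1 (state evolution [13], [14]):** For $l=1,2$, let $F_l,G_l$ be Lipschitz with $EF_l(X,H)^2=EG_l(W,Z)^2=1$. Start from $\boldsymbol h_1^0=\boldsymbol h_2^0\sim\mathcal N(0,\boldsymbol I_N)$, independent of the data, and iterate

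$$\begin{aligned}
\boldsymbol z_l^t&=\boldsymbol\Phi F_l(\boldsymbol x,\boldsymbol h_l^t)-\delta^{-1/2}E[\partial_HF_l]\,G_l(\boldsymbol\eta,\boldsymbol z_l^{t-1}),\\
\boldsymbol h_l^{t+1}&=\delta^{-1/2}\boldsymbol\Phi^\top G_l(\boldsymbol\eta,\boldsymbol z_l^t)-\delta^{1/2}E[\partial_ZG_l]\,F_l(\boldsymbol x,\boldsymbol h_l^t).
\end{aligned}$$

The last term of the first line is omitted at $t=0$. Consider a coordinate average of a pseudo-Lipschitz function of $\boldsymbol x$ and finitely many $\boldsymbol h_l^t$, or of $\boldsymbol\eta$ and finitely many $\boldsymbol z_l^t$. It converges in probability to the corresponding expectation for $(X,(H_l^t))$ or $(W,(Z_l^t))$. The two arrays are centred Gaussian with unit variances, are independent of $X$ and $W$, and satisfy

$$EZ_l^tZ_j^{t'}=E[F_l(X,H_l^t)F_j(X,H_j^{t'})],\qquad EH_l^{t+1}H_j^{t'+1}=E[G_l(W,Z_l^t)G_j(W,Z_j^{t'})].$$

**Remark 2 (Gordon's inequality, in the form of [15]):** Let $\boldsymbol M,\boldsymbol z,\boldsymbol h$ have independent standard Gaussian entries. Let $\boldsymbol e,\boldsymbol u$ range over compact sets, and let $\psi$ be continuous. For every $c$,

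$$P\Big(\min_{\boldsymbol e}\max_{\boldsymbol u}\{\boldsymbol u^\top\boldsymbol{Me}+\psi(\boldsymbol e,\boldsymbol u)\}<c\Big)\le2P\Big(\min_{\boldsymbol e}\max_{\boldsymbol u}\{\|\boldsymbol e\|_2\boldsymbol z^\top\boldsymbol u+\|\boldsymbol u\|_2\boldsymbol h^\top\boldsymbol e+\psi(\boldsymbol e,\boldsymbol u)\}\le c\Big).$$

### A. Proof of Lemma 1

*Step 1: smoothness.* Regard $r,\beta,s,\mu$ as free positive variables and define

$$\Psi=\delta E\max_{|u|\le1}\Big(uT-\frac{su^2}2\Big)+E\min_e\Big(\frac{\mu e^2}2-\beta He+\lambda|X+e|\Big)+\frac{s\beta^2-\mu r^2}2 .$$

The optimizers are $g$ and $f$. After completing the square and rescaling, both expectations reduce to integrals of a fixed Huber function against Gaussian mixture densities. Hence $\Psi$ is $C^\infty$ in its variables and in $\lambda$. Gaussian integration by parts gives

$$\Psi_r=r\Big(\frac{\delta P(I)}s-\mu\Big),\quad \Psi_\beta=\beta\Big(s-\frac{P(J)}\mu\Big),\quad \Psi_s=\frac{\beta^2-\delta Eg^2}2,\quad \Psi_\mu=\frac{Ef^2-r^2}2 .$$

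So (2) is the equation $\nabla\Psi=0$. Write $E[\,\cdot\,;I]$ for an expectation restricted to $I$. Then $\Psi_{r\beta}=\Psi_{s\mu}=0$, $\Psi_{r\mu}=-r$, $\Psi_{\beta s}=\beta$, and

$$\begin{aligned}
\Psi_{rr}&=\tfrac\delta sE[Z^2;I]-\mu,&\Psi_{rs}&=\tfrac\delta sE[Zg;I],&\Psi_{ss}&=\tfrac\delta sE[g^2;I],\\
\Psi_{\beta\beta}&=s-\tfrac1\mu E[H^2;J],&\Psi_{\beta\mu}&=\tfrac1\mu E[Hf;J],&\Psi_{\mu\mu}&=-\tfrac1\mu E[f^2;J].
\end{aligned}$$

The $(s,\mu)$ block is invertible. Its Schur complement is a symmetric $2\times2$ matrix with diagonal entries

$$\frac\delta s\Big(E[Z^2;I]-\frac{E[Zg;I]^2}{E[g^2;I]}\Big)+\mu\Big(\frac{r^2}{E[f^2;J]}-1\Big),$$

$$-\frac1\mu\Big(E[H^2;J]-\frac{E[Hf;J]^2}{E[f^2;J]}\Big)-s\Big(\frac{\beta^2}{\delta E[g^2;I]}-1\Big).$$

At a solution, all four brackets are nonnegative by Cauchy–Schwarz and (2). The first is positive because $Z$ and $g$ are not proportional on $I$. The last is positive because $P(I)<1$. The diagonal entries thus have opposite signs, so the Hessian is invertible. The implicit function theorem and uniqueness give smoothness in $\lambda$.

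*Step 2: the fixed point.* Differentiating in the Gaussian correlation and using $s\beta=\tau p$, we get for $|c|<1$

$$\mathcal A'(c)=\frac{\tau_1\tau_2}{r_1r_2}P(J_1\cap J_2),\qquad \mathcal B'(c)=\frac{r_1r_2}{\tau_1\tau_2p_1p_2}\,\delta P(I_1\cap I_2). \tag{5}$$

The Gaussian pairs have positive densities, so $P(J_1\cap J_2)$ and $\delta P(I_1\cap I_2)$ are both strictly below $\sqrt{p_1p_2}$. Therefore $0\le\mathcal A'<\sqrt{k_1k_2}$ and $0\le\mathcal B'<1/\sqrt{k_1k_2}$.

It follows that $\mathcal B\circ\mathcal A$ strictly decreases distances on $[-1,1]$. By compactness, it has a unique fixed point, which attracts every orbit. Uniqueness and compactness also give continuity in $(\lambda_1,\lambda_2)$. When $\lambda_1=\lambda_2$, we have $\mathcal A(1)=\mathcal B(1)=1$.

*Step 3: approximate minimizers.* In terms of the error vector, the objective in (1) is

$$L(\boldsymbol e)=\|\boldsymbol\eta-\boldsymbol{\Phi e}\|_1+\lambda\|\boldsymbol x+\boldsymbol e\|_1.$$

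Run the iteration of Remark 1 with $F_\lambda,G_\lambda$. Holding its parameters at their fixed point is a device from [16], [17]. Put $\boldsymbol e^t=f(\boldsymbol x,\boldsymbol h^t)$. Then $\|\boldsymbol e^t\|_2/\sqrt N\to r$, and for $t\ge1$ we have $\boldsymbol{\Phi e}^t=r\boldsymbol z^t+s\,g(\boldsymbol\eta,\boldsymbol z^{t-1})$. Hence

$$L(\boldsymbol e^t)/N\to V_t:=\delta E|W-rZ^t-s\,g(W,Z^{t-1})|+\lambda E|X+f|.$$

By Step 2 with $\lambda_1=\lambda_2$, the correlation of $Z^t$ and $Z^{t-1}$ tends to one. So $V_t\to V:=\delta E|T-sg|+\lambda E|X+f|$.

Let $v=\operatorname{clip}(Y/\theta)$. The definitions and integration by parts give

$$\lambda v=\beta H-\mu f,\qquad \delta E[gZ]=-\mu r,\qquad E[Hf]=s\beta. \tag{6}$$

Also $|T-sg|=g(T-sg)$ and $|X+f|=v(X+f)$. Substituting these and using (2) and (6),

$$V=\delta E[gW]+\lambda E[vX]. \tag{7}$$

*Step 4: other radii are suboptimal.* Fix $\varrho>0$ with $\varrho\ne r$. Put $T_\varrho=W-\varrho Z$ and $g_\varrho=\operatorname{clip}(T_\varrho/s_\varrho)$, choosing $s_\varrho>0$ so that $Eg_\varrho^2=Eg^2$.

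Pointwise, $g_\varrho$ is the unique maximizer of $uT_\varrho-s_\varrho u^2/2$ on $[-1,1]$. It differs from $g$ with positive probability, since $T$ and $T_\varrho$ can have opposite signs. Thus

$$\gamma_\varrho:=\delta E[(g_\varrho-g)T_\varrho]>0.$$

Write the first term of $L$ as a maximum over $\boldsymbol u\in[-1,1]^m$. Apply Remark 2 conditionally on $\boldsymbol x,\boldsymbol\eta$, on the sphere $\|\boldsymbol e\|_2=\varrho\sqrt N$. The auxiliary objective is

$$\boldsymbol u^\top(\boldsymbol\eta-\varrho\boldsymbol z)-N^{-1/2}\|\boldsymbol u\|_2\,\boldsymbol h^\top\boldsymbol e+\lambda\|\boldsymbol x+\boldsymbol e\|_1 .$$

Choose $\boldsymbol u=g_\varrho(\boldsymbol\eta,\boldsymbol z)$, so that $\|\boldsymbol u\|_2/\sqrt N\to\beta$. Let $\boldsymbol v,\boldsymbol f$ be $v,f$ evaluated at $(\boldsymbol x,\boldsymbol h)$. By (6) and $\|\boldsymbol x+\boldsymbol e\|_1\ge\boldsymbol v^\top(\boldsymbol x+\boldsymbol e)$, the objective is at least

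$$\boldsymbol u^\top(\boldsymbol\eta-\varrho\boldsymbol z)+\lambda\boldsymbol v^\top\boldsymbol x-\mu\boldsymbol f^\top\boldsymbol e+\big(\beta-N^{-1/2}\|\boldsymbol u\|_2\big)\boldsymbol h^\top\boldsymbol e .$$

By Cauchy–Schwarz and the law of large numbers, this is at least

$$N\big(\delta E[g_\varrho T_\varrho]+\lambda E[vX]-\mu r\varrho-o_P(1)\big)=N\big(V+\gamma_\varrho-o_P(1)\big),$$

uniformly on the sphere. The equality uses (6) and (7). Hence, with probability tending to one, $L\ge N(V+\gamma_\varrho/2)$ on that sphere.

*Step 5: approximate minimizers are close to minimizers.* Fix $0<\varepsilon<r$, and take any $t$ so large that $V_t<V+\frac12\min(\gamma_{r-\varepsilon},\gamma_{r+\varepsilon})$.

With probability tending to one, the convex set $\{L\le L(\boldsymbol e^t)\}$ misses both spheres of radii $(r\pm\varepsilon)\sqrt N$, while its element $\boldsymbol e^t$ lies between them. The whole set then lies between them. It contains $\hat{\boldsymbol e}=\hat{\boldsymbol x}_\lambda-\boldsymbol x$ and $(\hat{\boldsymbol e}+\boldsymbol e^t)/2$. The parallelogram identity gives

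$$\|\hat{\boldsymbol e}-\boldsymbol e^t\|_2^2/N\le4(r+\varepsilon)^2-4(r-\varepsilon)^2=16r\varepsilon .$$

Finally, run the iterations for $\lambda_1$ and $\lambda_2$ together. Remark 1 gives

$$\langle\boldsymbol e_1^t,\boldsymbol e_2^t\rangle/N\to r_1r_2\,\mathcal A\big((\mathcal B\circ\mathcal A)^t(1)\big),$$

and by Step 2 this tends to $r_1r_2c_Z$ as $t\to\infty$. Letting $\varepsilon\to0$ proves the lemma. $\blacksquare$

### B. Proof of Theorem 1

Put $\Delta=|\lambda_1-\lambda_2|$, $u=\sqrt{2(1-c_H)}$ and $w=\sqrt{2(1-c_Z)}$. By Lemma 1, $u,w\to0$. Coefficients without a subscript are evaluated at $\lambda_1$.

*Step 1: threshold crossings.* Let $H_1,H_2$ have correlation $1-d^2/2$, with $d>0$ small. Their difference is $\mathcal N(0,d^2)$. It is independent of their midpoint, which is $\mathcal N(0,1-d^2/4)$. A given number $a$ therefore lies between them with probability

$$\sqrt{2/\pi}\,\varphi(a)\,d+O(d^2),$$

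uniformly in $a$.

Given $X$, the event $J$ has the two thresholds $a_\pm=(\pm\theta-X)/\tau$, and $E[\varphi(a_+)+\varphi(a_-)]=\tau\omega_Y$. Both lie between $H_1$ and $H_2$ with probability $O(d^2)$. Replacing $\lambda_1$ by $\lambda_2$ moves them by $O(\Delta(1+|X|))$. Hence the symmetric difference of $J_1$ and $J_2$ has probability $\sqrt{2/\pi}\,\tau\omega_Yd+O(\Delta+d^2)$.

The same argument applies to $I$, whose thresholds are $(W\pm s)/r$. Since $p_2=p+O(\Delta)$, equation (5) becomes

$$\begin{aligned}
\mathcal A'(1-d^2/2)&=k-\frac{\tau^3\omega_Y}{\sqrt{2\pi}\,r^2}\,d+O(\Delta+d^2),\\
k\,\mathcal B'(1-d^2/2)&=1-\frac{\delta r\omega_T}{\sqrt{2\pi}\,p}\,d+O(\Delta+d^2).
\end{aligned} \tag{8}$$

*Step 2: the effect of changing the parameter.* By Lemma 1, $F_\lambda$ and $G_\lambda$ are locally Lipschitz in $\lambda$, with square-integrable constants. Almost surely they are $C^1$ near the given $\lambda$. Dominated convergence gives

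$$2-2\mathcal A(1)=(a_F+o(1))\Delta^2,\qquad 2-2\mathcal B(1)=(a_G+o(1))\Delta^2, \tag{9}$$

where $a_F=E(\partial_\lambda F_\lambda)^2$ and $a_G=E(\partial_\lambda G_\lambda)^2$ are taken at the limit point $\lambda$.

These cannot both vanish. Off $I$ we have $G_\lambda=\pm\sqrt\delta/\beta$, so $a_G=0$ forces $\beta'=0$. On $\{Y>\theta\}$ we have $F_\lambda=(\tau H-\theta)/r$, so $a_F=0$ forces $(\tau/r)'=(\theta/r)'=0$, and hence $(\theta/\tau)'=0$. Together these contradict the identity $\lambda=\beta\theta/\tau$.

*Step 3: cancellation.* By (4),

$$w^2=2-2\mathcal A(1)+2\int_0^u\mathcal A'(1-t^2/2)\,t\,dt .$$

The same identity holds with $\mathcal B$ in place of $\mathcal A$ and with $u,w$ exchanged. Inserting (8) and (9),

$$\begin{aligned}
w^2&=ku^2+a_F\Delta^2-\frac13\sqrt{\frac2\pi}\,\frac{\tau^3\omega_Y}{r^2}\,u^3+\mathcal E_1,\\
ku^2&=w^2+ka_G\Delta^2-\frac13\sqrt{\frac2\pi}\,\frac{\delta r\omega_T}{p}\,w^3+\mathcal E_2 .
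\end{aligned} \tag{10}$$

Both errors are $o(\Delta^2)+O(\Delta u^2+\Delta w^2+u^4+w^4)$. Since $\Delta u^2\le\sqrt u\,(\Delta^2+u^3)$, and likewise for $w$, they are $o(\Delta^2+u^3+w^3)$. Adding the two lines cancels the quadratic terms in $u$ and $w$:

$$\frac13\sqrt{\frac2\pi}\Big(\frac{\tau^3\omega_Y}{r^2}u^3+\frac{\delta r\omega_T}pw^3\Big)=(a_F+ka_G)\Delta^2+o(\Delta^2+u^3+w^3). \tag{11}$$

All three coefficients have positive limits, so $u^3+w^3\asymp\Delta^2$. The first line of (10) then gives $w^2-ku^2=O(\Delta^2)$, while $u^2+w^2\asymp\Delta^{4/3}$. Hence $u\sim w/\sqrt k=rw/(\tau\sqrt p)$. Substituting in (11) and multiplying by $r^2$ gives $(rw)^3\sim\kappa^3\Delta^2$.

Finally, $D^2=(r_1-r_2)^2+r_1r_2w^2$ and $r_1-r_2=O(\Delta)$. Thus $D\sim\kappa\Delta^{2/3}$. $\blacksquare$

### C. Proof of Lemma 2

Put $a=\theta/\tau=\lambda/\beta$, $Q(a)=P(H>a)$ and $\nu(a)^2=E\operatorname{soft}(H;a)^2$. Constants below do not depend on $\rho$.

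*Step 1: localization.* Integration by parts in $Z_0$ gives $\sigma P(I)=sE[Z_0g]\le s\beta/\sqrt\delta$. Also, $f$ is the projection of $-X$ onto $[\tau H-\theta,\tau H+\theta]$, whose point nearest zero is $\tau\operatorname{soft}(H;a)$. These two facts give

$$\tau\ge\sigma/\sqrt\delta,\qquad \tau\nu(a)\le r\le\sigma_x\sqrt\rho+\tau\nu(a). \tag{12}$$

As $a\to\infty$, the first bound gives $p=P(|X/\tau+H|>a)\to0$, uniformly in $\rho$. The density of $T$ is at least $c/(1+r)$ on $[-1-r,1+r]$. So for large $a$ we have $s\le Cp(1+r)$, and hence $\tau=\beta s/p\le C'(1+r)$. By (12), $\tau$ is then bounded and $r\le\sigma_x\sqrt\rho+o(1)$.

Since $\delta-p\le\beta^2\le\delta$, we have $a\to\infty$ if and only if $\lambda\to\infty$, uniformly in $\rho$. By (12), $R\le\rho\sigma_x^2$ forces $\nu(a)\le C\sqrt\rho$. Hence, for any fixed $\bar\lambda$ and all small $\rho$,

$$R>\rho\sigma_x^2\quad\text{on }(0,\bar\lambda]. \tag{13}$$

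We now work on $[\bar\lambda,\infty)$ with $\bar\lambda$ large and $\rho$ small. There $R,s,p$ are uniformly small.

*Step 2: $\tau$ is almost constant.* The density $\pi_R(t)$ of $T$ is that of $S+\mathcal N(0,\sigma^2+R)$. It is smooth and positive near $(R,t)=(0,0)$, and

$$p=\delta s\int_{-1}^1\pi_R(st)\,dt,\qquad \beta^2=\delta-\delta s\int_{-1}^1(1-t^2)\pi_R(st)\,dt .$$

Thus $s$, $\beta$ and $\tau=\beta s/p$ are smooth functions of $(R,p)$ near $(0,0)$. Write $\tau=K(R,p)$.

Let $\gamma=\tau/\sqrt{\tau^2+\sigma_x^2}$, which stays in a compact subset of $(0,1)$. Direct computation gives $p=2(1-\rho)Q(a)+2\rho Q(\gamma a)$ and $R=\rho\sigma_x^2+A-B$, where

$$A=(1-\rho)\tau^2\nu(a)^2,\qquad B=\rho\big[4\sigma_x^2Q(\gamma a)-(\tau^2+\sigma_x^2)\nu(\gamma a)^2\big].$$

The first and second partial derivatives of these expressions in $(a,\tau)$ are $O(e^{-ca^2})$. So $\tau=K(R,p)$ determines $\tau$ locally as a smooth function of $a$, whose first two derivatives are $O(e^{-ca^2})$. Then $\lambda=a\beta$ is also locally smooth in $a$. Hence $da/d\lambda\ne0$, and we may use $a$ as the parameter.

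*Step 3: critical points.* As $a\to\infty$,

$$\nu^2\sim4\varphi(a)/a^3,\qquad(\nu^2)'\sim-4\varphi(a)/a^2,\qquad(\nu^2)''=4Q(a)\sim4\varphi(a)/a .$$

So $B>0$ for large $a$. Uniformly in small $\rho$, the total derivatives in $a$ satisfy

$$A'\sim-aA,\qquad A''\sim a^2A,\qquad B'\sim-\gamma^2aB,\qquad B''\sim\gamma^4a^2B .$$

At a critical point $A=(1+o(1))\gamma^2B$, and therefore

$$d^2R/da^2=a^2A\,(1-\gamma^2+o(1))>0 .$$

Every critical point in $[\bar\lambda,\infty)$ is thus a nondegenerate local minimum, so there is at most one.

For fixed $\rho$, we have $B\to0$ and $A/B\to0$ as $\lambda\to\infty$. Thus $R$ approaches $\rho\sigma_x^2$ from below. With (13), this shows that the global minimum is attained in $(\bar\lambda,\infty)$. $\blacksquare$

### D. Proof of Theorem 2

*Step 1: the limit $N\to\infty$.* Write $n=m_{cv}$. The kernel $r_1r_2c_Z$ is a limit of Gram matrices, so it is the covariance of a centred Gaussian process $\xi(\lambda)$. By Theorem 1, on compact intervals

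$$E(\xi(\lambda_1)-\xi(\lambda_2))^2=D^2\le C|\lambda_1-\lambda_2|^{4/3},$$

so we may take $\xi$ continuous. Let $U_1,\dots,U_n$ be iid copies of $U(\lambda)=|W+\xi(\lambda)|$, with $W$ independent of $\xi$.

Given the signal and the reconstruction data, the rows of $\boldsymbol\Phi_{cv}$ are still independent Gaussians. By Lemma 1, on any fixed finite set of parameters, $\epsilon_{cv}$ converges in law to $\sum_iU_i$, and the normalized squared recovery errors converge to $R$. Every joint subsequential limit of $\hat\lambda$ minimizes $\sum_iU_i$ over $\Lambda$. It therefore suffices to prove the theorem for $\sum_iU_i$, with arbitrary tie-breaking.

*Step 2: increments.* By the heat equation, the derivative of $v\mapsto E|W+\sqrt vZ|$ is the density of $W+\sqrt vZ$ at zero. Hence $\ell(\lambda):=EU(\lambda)$ is a strictly increasing function of $R(\lambda)$, and $\ell'=qR'$.

We have $|U(\lambda_1)-U(\lambda_2)|\le|\xi(\lambda_1)-\xi(\lambda_2)|$, with equality unless $-W$ lies between $\xi(\lambda_1)$ and $\xi(\lambda_2)$. Since $W$ has a bounded density, the second moment of the increment is $D^2+O(D^3)$. Its mean is $O(\Delta)$, where $\Delta=|\lambda_1-\lambda_2|$. Thus, as $\lambda_1,\lambda_2\to\lambda$,

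$$\operatorname{Var}\big(U(\lambda_1)-U(\lambda_2)\big)\sim\kappa^2\Delta^{4/3},\qquad E\big(U(\lambda_1)-U(\lambda_2)\big)^4=O(\Delta^{8/3}). \tag{14}$$

Take $\Delta=tn^{-3/2}$. The ratio of the mean to the standard deviation of $\sum_i[U_i(\lambda+\Delta)-U_i(\lambda)]$ tends to $qR'(\lambda)t^{1/3}/\kappa$. Lyapunov's central limit theorem proves (a).

*Step 3: the local CV curve.* We follow the argmin scheme of Kim and Pollard [12]. On the rescaled interval, define

$$M_n(t)=\frac1{\kappa(\lambda_*)\,\alpha^{2/3}\sqrt n}\sum_{i=1}^n\big[U_i(\lambda_*+\alpha t)-U_i(\lambda_*)\big],\qquad \mathbb B_n=M_n-EM_n .$$

Since $\ell''(\lambda_*)=q(\lambda_*)R''(\lambda_*)$, the choice of $\alpha$ gives $EM_n(t)\to t^2$ locally uniformly. Uniqueness and nondegeneracy of $\lambda_*$ give $EM_n(t)\ge ct^2$ on the whole rescaled interval.

By (14), polarization and Lyapunov's theorem, the finite-dimensional laws of $\mathbb B_n$ converge to those of $\mathbb B$. Moreover,

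$$E(\mathbb B_n(t)-\mathbb B_n(t'))^2\le C|t-t'|^{4/3}.$$

As $4/3>1$, Kolmogorov's criterion gives tightness. So $M_n$ converges in law to $t^2+\mathbb B(t)$, uniformly on compact sets.

Dyadic chaining with the same bound gives

$$\Big(E\sup_{|t|\le K}\mathbb B_n(t)^2\Big)^{1/2}\le C\sum_{j\ge0}2^{j/2}(2^{-j}K)^{2/3}\le C'K^{2/3}.$$

Markov's inequality on the shells $2^jK\le|t|\le2^{j+1}K$ then shows that $P(\inf_{|t|\ge K}M_n\le1)=O(K^{-8/3})$ for large $K$, uniformly in $n$.

*Step 4: the minimizer.* The rescaled mesh tends to zero. So $M_n=o_P(1)$ at the grid point nearest zero, and $(\hat\lambda-\lambda_*)/\alpha$ is tight. Each joint subsequential limit minimizes $t^2+\mathbb B(t)$.

A continuous Gaussian process on an interval, with nondegenerate increments, almost surely has at most one minimizer [12, Lemma 2.6]. Hence $(\hat\lambda-\lambda_*)/\alpha\Rightarrow\zeta$. The second limit follows from Taylor's formula, since $\min_\Lambda R=R(\lambda_*)+o(\alpha^2)$.

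Finally, let $\pi_0=P(\zeta=0)$. By self-similarity, $P(\mathbb B(t)\ge-\varepsilon t^2\text{ on }[-1,1])\ge\pi_0$ for every $\varepsilon>0$. So $P(\mathbb B\ge0\text{ on }[-1,1])\ge\pi_0$. By stationarity of increments, each point of $[0,1]$ minimizes $\mathbb B$ over $[0,1]$ with probability at least $\pi_0$. These events are pairwise disjoint up to null sets, so $\pi_0=0$. $\blacksquare$

### E. Proof of Corollary 1

By Lemma 1 and the parallelogram identity, the limiting error of $\bar{\boldsymbol x}_{\lambda,\varepsilon}$ is

$$\bar R_\varepsilon(\lambda)=\tfrac12\big(R(\lambda-\varepsilon)+R(\lambda+\varepsilon)\big)-\tfrac14D(\lambda-\varepsilon,\lambda+\varepsilon)^2 .$$

The first term is $R(\lambda)+O(\varepsilon^2)$. By Theorem 1, the subtracted term is asymptotic to $\kappa^2(2\varepsilon)^{4/3}/4$. This proves the expansion.

In particular, $\bar R_\varepsilon(\lambda_*)<R(\lambda_*)$ for small $\varepsilon$. The function $\bar R_\varepsilon$ is continuous, and $\hat\lambda\to\lambda_*$ in probability. Lemma 1, applied to the finite set $\Lambda\cup(\Lambda-\varepsilon)\cup(\Lambda+\varepsilon)$, gives the second claim. $\blacksquare$

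## V. Conclusion

The high-dimensional path of the $\ell_1$-Lasso has Hölder exponent exactly $2/3$ at every parameter value. As a result, $\ell_1$ CV locates a nondegenerate optimum at rate $m_{cv}^{-3/8}$ and incurs an excess error of order $m_{cv}^{-3/4}$. The same roughness lets an average of two neighbouring reconstructions outperform the oracle.

Our results concern Gaussian matrices, finite grids, and the limit in which $N$ grows before $m_{cv}$. At finite $N$ the path is piecewise constant, so the two-thirds law must stop at some small scale. We have not determined that scale, or how fast $m_{cv}$ may grow with $N$.
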